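# Uniform Lipschitz Property of Shape Constrained Smoothing Splines and Optimal Rates under Derivative Constraints of Any Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the smoothing spline with penalty $\int (f^{(p)})^2$ subject to $\mathcal Lf\ge0$, where $\mathcal L$ is a linear differential operator of any order $1\le m\le p$. We prove that the fit is Lipschitz in the data in the sup-norm, uniformly in the sample size and the smoothing parameter, under a mild condition on the design. We deduce that the estimator attains the minimax sup-norm rate $(\log n/n)^{p/(2p+1)}$ on the entire interval, and the minimax pointwise rate $n^{-p/(2p+1)}$ at every point. Nothing is assumed about the set where the constraint is active. When $p=m$, the sup-norm rate persists under arbitrary additional sign constraints on lower derivatives. These results answer, for smoothing splines, the questions on optimal rates and general constraints raised by Lebair and Shen. The main tool is an $L_1$ bound for the Green's function of $1+(-1)^mD^m\kappa D^m+(-1)^pD^{2p}$ that is uniform over all coefficients $\kappa\ge0$.

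## 1. Introduction

A standard way to estimate a smooth function that is known to be monotone, convex, or to have some nonnegative derivative is to minimize the smoothing spline criterion over functions of that shape. The characterization and computation of this estimator have been studied at length, often as an optimal control problem [2, 15, 18]. Its mean square error is also understood: Mammen and Thomas-Agnan [10] obtained optimal rates; see also Utreras [18]. Uniform and pointwise errors are harder to control. Wherever $f^{(m)}\ge0$ is active, the fit is a polynomial, so distant observations interact and the kernel approximations used for unconstrained splines [3] break down. For the monotone cubic smoothing spline, interpolating the mean square bounds gives only $n^{-3/10}$ in the sup-norm, whereas the minimax rate is $(\log n/n)^{2/5}$.

Sharper results are available in low orders. Pal and Woodroofe [12] and Shen and Wang [16] treat monotonicity with a first order penalty. Wang and Shen [19] treat convex B-splines, and Lebair, Shen and Wang [8] treat convex P-splines with a second order penalty. The recent paper [20] gives sup-norm rates for linear sieves, kernel ridge regression and Lipschitz least squares. The tool in [8, 16, 19] is a *uniform Lipschitz property* of the map from the data to the fit.

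Lebair and Shen [7] proved this property for unpenalized B-splines under $f^{(m)}\ge0$ for every $m$, using Shadrin's theorem on spline projectors [14, 4]. Their convergence rate is not optimal. They asked for optimal rates, and for a treatment of multiple derivative constraints and of linear combinations of derivatives. One obstacle is that, for $m\ge4$, shape preserving approximation from a fixed linear space does not reach the usual order [6]. A smoothing spline is not confined to such a space, but its linearizations are not spline projectors, so Shadrin's theorem does not apply directly. The contributions of this paper are as follows.

(1) We prove the uniform Lipschitz property of constrained smoothing splines for all $1\le m\le p$ and all constraints $\mathcal Lf\ge0$ (Theorem 2.1). The proof uses neither Shadrin's theorem nor total positivity.

(2) We obtain the minimax sup-norm and pointwise rates up to the boundary (Theorem 4.1). To our knowledge this is new even for the monotone cubic smoothing spline.

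(3) For $p=m$, we obtain the minimax sup-norm rate under any additional sign constraints on $f,f',\dots,f^{(m-1)}$ (Theorem 4.2).

Section 2 states the uniform Lipschitz property and Section 3 proves it. Section 4 derives the convergence rates, and Section 5 concludes.

*Notation.* The letters $C,c$ denote positive constants depending only on $m,p$ and on the quantities $\mathcal L,\rho,c_\omega$ fixed below. In Theorem 2.2 and Sections 3.1–3.4 they depend only on $m,p$. For an interval $J$ of length $|J|$, put $\|g\|_{V(J)}:=\sup_J|g|+\int_J|g'|$. For a finite signed measure $S$, integration by parts gives
$$\Big|\int_Jg\,dS\Big|\le\|g\|_{V(J)}\sup_{J'\subset J}|S(J')|,\tag{1.1}$$
where $J'$ ranges over intervals. We also use the Sobolev inequality
$$\sum_{j\le p}\int_J|g^{(j)}|^2+\sum_{j<p}\sup_J|g^{(j)}|^2\le C\int_J\big(g^2+|g^{(p)}|^2\big),\qquad |J|\ge1.\tag{1.2}$$

## 2. Shape Constrained Smoothing Splines: Uniform Lipschitz Property

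Fix integers $1\le m\le p$ and put $q:=p-m$. Given $a_0,\dots,a_{m-1}\in C^\infty[0,1]$, define
$$\mathcal Lf:=f^{(m)}+\sum_{j<m}a_jf^{(j)},\qquad \mathcal S:=\{f\in W^{p,2}[0,1]:\mathcal Lf\ge0\text{ a.e.}\}.$$

### 2.1 Shape constrained smoothing splines

A design is a finite measure $\mu$ on $[0,1]$, usually $\mu=\sum_i\omega_i\delta_{x_i}$. For bounded data $y$ and a bandwidth $h>0$, the estimator is
$$\hat f_y:=\arg\min_{f\in\mathcal S}\ \int(y-f)^2d\mu+h^{2p}\int_0^1|f^{(p)}|^2.\tag{2.1}$$
Fix $c_\omega\ge1$ and a positive function $\rho$ on $[0,1]$ that is Hölder continuous with exponent $1/2$. We assume that
$$\Big|\mu(J)-\int_J\rho\,\Big|\le c_\omega h^{3/2}\quad\text{for every interval $J\subset[0,1]$ with }|J|\le h.\tag{2.2}$$
This covers the following cases.

- The designs of [7], with $x_0=0$, $x_n=x_{n+1}=1$ and $\omega_i=x_{i+1}-x_i\le c_\omega/n$, satisfy (2.2) with $\rho=1$ whenever $h\ge n^{-2/3}$.
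- For independent $x_i$ with density $\rho$ and $\omega_i=1/n$, Bernstein's inequality gives (2.2) with probability tending to one if $nh^2/\log n\to\infty$.
- The measure $\rho\,dt$ satisfies (2.2) for every $h$.

Put $[S]_h:=h^{-1}\sup_{|J|\le h}|S(J)|$. Applying (1.1) on intervals with lengths in $[h/2,h]$ gives
$$\Big|\int g\,dS\Big|\le C[S]_h\big(\|g\|_1+h\|g'\|_1\big).\tag{2.3}$$
Let $\|f\|_h^2:=\|f\|_2^2+h^{2p}\|f^{(p)}\|_2^2$. By (1.2), $h^j\|f^{(j)}\|_2\le C\|f\|_h$ for $j\le p$ and $h\le1$. Hence (2.2) and (2.3) give
$$\Big|\int fg\,d\mu-\int fg\rho\,\Big|\le Ch^{1/2}\|f\|_h\|g\|_h.\tag{2.4}$$
Define $a(f,g):=\int fg\,d\mu+h^{2p}\int f^{(p)}g^{(p)}$. For small $h$, (2.4) shows that $c\|f\|_h^2\le a(f,f)\le C\|f\|_h^2$, so (2.1) has a unique solution.

### 2.2 Uniform Lipschitz property: main result

**Theorem 2.1.** *There are positive constants $h_0,c_\infty,c_\infty'$, depending only on $p,\mathcal L,\rho,c_\omega$, such that for every $h\le h_0$, every design satisfying (2.2), and all data $y,y'$,*
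$$\|\hat f_y-\hat f_{y'}\|_\infty\ \le\ c_\infty\sup_{|J|\le h}\frac1h\Big|\int_J(y-y')\,d\mu\Big|\ \le\ c_\infty'\|y-y'\|_\infty .$$

The middle term involves only local averages of the data. This is what makes the theorem applicable to noisy observations.

### 2.3 Overview of the proof

We replace the constraint by a penalty. The difference of two fits then solves a linear equation containing a coefficient $\kappa\ge0$ about which nothing else is known. After rescaling by $h$, this leads to the following model problem.

Let $I=[\alpha,\beta]$ contain $0$, with $|I|\ge1$, and let $\kappa\ge0$ be bounded and measurable. Define $K\in W^{p,2}(I)$ by
$$\int_I\big(Kg+K^{(p)}g^{(p)}+\kappa K^{(m)}g^{(m)}\big)=g(0),\qquad g\in W^{p,2}(I).\tag{2.5}$$
Put
$$u:=K^{(m)},\qquad e:=K^2+|K^{(p)}|^2+\kappa u^2 .$$
Call a finite signed measure $S$ on $I$ *admissible* if $|S(J)|\le\max(1,|J|)^{1/2}$ for all intervals $J$. Let $\mathcal F$ be the class of sums $F_1+F_2$ on $I$ with $F_1\in W^{q,\infty}(I)$ and
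$$|F_1|\le1,\qquad |F_1^{(k)}(t)|\le(1+|t|)^{m-1/m}\ \ (1\le k\le q),\qquad \int_I\frac{F_2^2}{1+|t|}\le1 .$$

**Theorem 2.2.** *The following hold with $C$ independent of $I$ and $\kappa$.*

(a) $\int_I(1+|t|)\,e\le C$.

(b) $\int_I(|K|+|K'|)\le C$.

(c) $|\int K\,dS|\le C(1+r)^{-1/2}$ *for every $r\ge0$ and every admissible $S$ supported in $\{|t|\ge r\}$.*

(d) $|\int_IK^{(p)}F|\le C$ *for every $F\in\mathcal F$.*

Parts (a) and (b) give Theorem 2.1. Part (c) controls the pointwise stochastic error, and part (d) controls the bias. For spline projectors, related kernel bounds were derived from Shadrin's theorem in [13].

The proof studies an $m$-fold primitive $\varphi$ of $\delta_0-K$. Where $\varphi$ is large, $K$ is close to a polynomial. Where $\varphi$ and its derivatives are small, the remaining energy drops by a fixed factor. The exact decay in (a) comes from an identity with the weight $t$, in the spirit of Maz'ya's method of weighted positivity [11].

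## 3. Proof of the Uniform Lipschitz Property

### 3.1 A technical lemma

The following lemma uses weighted Fekete points. Its last part is a variant of de Boor's construction of dual functionals [1].

**Lemma 3.1.** *Let $0\le k<m$, and let $J$ be a compact interval of length $r$ and midpoint $t_*$. Suppose that $\phi\in W^{k,\infty}(J)$ satisfies $\phi^{(k)}\ge r^{m-1-k}$ a.e., that $g\in W^{m,1}(J)$, and that $Q>\int_J|\phi g^{(m)}|$. Then there are distinct $t_1,\dots,t_k\in J$ such that, with $\Omega(t):=\prod_i(t-t_i)$:*

(1) $\int_J|\Omega g^{(m)}|\le Cr^{k+1-m}Q$;

(2) $\|g-s\|_{V(J)}\le CQ$ *for some spline $s$ of order $m$ with knots $t_1,\dots,t_k$;*

(3) $|g(t_*)|\le C\big(r^{-1}\int_J|g|+Q\big)$.

*Proof.* By scaling, take $J=[-1/2,1/2]$.

(1) The case $k=0$ is immediate. Otherwise choose $\epsilon>0$ so that $\phi_\epsilon:=|\phi|+\epsilon$ satisfies $\int\phi_\epsilon|g^{(m)}|\le Q$. Let $t_1,\dots,t_k$ maximize $\prod_{i<j}|t_i-t_j|/\prod_i\phi_\epsilon(t_i)$, and let $t_0$ be any other point. By maximality, the largest of the numbers
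$$\phi_\epsilon(t_i)\Big/\prod_{0\le j\le k,\ j\ne i}|t_i-t_j|,\qquad 0\le i\le k,$$
is the one with $i=0$. Their sum dominates the divided difference $[t_0,\dots,t_k]\phi$, which is at least $1/k!$. Hence $|\Omega|\le(k+1)!\,\phi_\epsilon$, and (1) follows.

(2) Modulo a polynomial of degree less than $m$, we have $(m-1)!\,g(x)=\int_J(x-t)_+^{m-1}g^{(m)}(t)\,dt$. Interpolate the kernel in the variable $t$ at $t_1,\dots,t_k$. The interpolant contributes a spline in $x$. The remainder is $\Omega(t)\,[t,t_1,\dots,t_k](x-\cdot)_+^{m-1}$. This divided difference is $\pm\binom{m-1}k$ times an average of the functions $(x-\xi)_+^{m-1-k}$ over $\xi\in J$. It is therefore bounded and monotone in $x$, and (2) follows from (1).

(3) If $a<0<b$, then $\frac t{t-a}\cdot\frac t{t-b}$ is a convex combination of its two factors, with weights $\frac{-a}{b-a}$ and $\frac b{b-a}$. Using this repeatedly, write $t^k/\Omega=\prod_i\frac t{t-t_i}$ as a convex combination of subproducts whose poles have a single sign. Grouping by sign gives $t^k/\Omega=P_++P_-$, where $|P_\pm|\le1$ for $\pm t>0$. Both $\Omega P_\pm$ are polynomials of degree at most $k$ with bounded coefficients.

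Define $\psi:=\pm t^{m-1-k}\Omega P_\pm$ for $\pm t>0$. Then $|\psi|\le|\Omega|$, and the two polynomial pieces of $\psi$ differ by $t^{m-1}$. Let $\chi$ be a fixed smooth cutoff supported inside $J$ and equal to one near $0$. Then $(\chi\psi)^{(m)}$ equals $(m-1)!\,\delta_0$ plus a function bounded by $C$. Pairing with $g$ and using (1) proves (3). ∎

### 3.2 Construction of the dual function

Taking $g=K$ in (2.5) and using (1.2), we get
$$0<\int_Ie=K(0)\le C.\tag{3.1}$$
Extend $K$, $u$, $K^{(p)}$ and $e$ by zero outside $I$. By (2.5), $\delta_0-K$ annihilates polynomials of degree less than $m$. Hence there is a function $\varphi$ on $\mathbb R$, vanishing outside $I$, with
$$(-1)^m\varphi^{(m)}=\delta_0-K.\tag{3.2}$$
Equation (2.5) becomes
$$\int_I\varphi\psi=\int_I\big(\kappa u\psi+u^{(q)}\psi^{(q)}\big),\qquad\psi\in W^{q,2}(I).\tag{3.3}$$
When $q=0$, the product $\varphi u$ is nonnegative. For $q>0$ it may change sign, but the energy still controls its absolute value.

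**Lemma 3.2.** *If $J\subset I$, $|J|\ge1$, and $0$ is not interior to $J$, then*
$$\int_J|\varphi u|\le C\int_Je.\tag{3.4}$$

*Proof.* If $q=0$, then $\varphi=(1+\kappa)u$ and the claim is clear. Let $q\ge1$. By subdivision, assume that $J$ is compact and $1\le|J|\le2$. Put $E^2:=\int_Je$. By (1.2), $|u|\le CE$ on $J$. By (3.2), there is a polynomial $\pi$ of degree less than $m$ with $|\varphi-\pi|\le CE$ a.e. on $J$. It therefore suffices to bound $\int_J|\pi u|$.

Let $t\in J$ with $u(t)\ne0$. Put $G:=J\cap(t-r,t+r)$ and $M:=\sup_G|u|$. Increase $r$ from zero until either $M=|G|^{q-1/2}\|u^{(q)}\|_{L_2(G)}$ or $G=J$. In both cases,
$$\|u^{(q)}\|_{L_2(G)}\le M|G|^{1/2-q}\le C\Big(\int_Ge\Big)^{1/2}.$$
The first inequality and the rescaled Sobolev inequality give $\|u'\|_{L_2(G)}\le CM|G|^{-1/2}$. Thus $|u|\ge M/2$ on a subinterval of length $c|G|$. By equivalence of norms for polynomials, that subinterval contains another one, of length $c|G|$, on which $|\pi|\ge c\sup_G|\pi|$.

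Choose a smooth bump $\psi$ supported there, with the sign of $\pi$, such that
$$|\psi|\le|u|,\qquad\int|\psi|\ge cM|G|,\qquad\|\psi^{(q)}\|_2\le CM|G|^{1/2-q}.$$
By (3.3),
$$\int_G|\pi u|\le C\int\pi\psi\le C\int\varphi\psi+CE\int_G|u|\le C\int_Ge+CE\int_G|u|.$$
Every compact subset of $J\cap\{u\ne0\}$ is covered by finitely many such $G$, with no point in more than two of them. Summing gives $\int_J|\pi u|\le CE^2$. ∎

For an interval $J$, define $N(J):=\max_{j<m}|J|^{j+1-m}\sup_J|\varphi^{(j)}|$.

**Lemma 3.3.** *For every compact interval $J\subset(0,\beta]$ with $|J|\ge1$,*
$$\int_{\sup J}^\beta e\le C\frac{N(J)}{|J|}\int_J|K|+C\int_Je.\tag{3.5}$$
*Moreover, there is $C_0=C_0(m,p)\ge2$ such that, for $J=[r,2r]$ with $r\ge1$,*
$$\int_{2r}^\infty t\,e\le CN(J)\Big(N(J)+\int_J|K|\Big)+C_0\int_r^\infty e.\tag{3.6}$$

*Proof.* Let $w\ge0$ be smooth and vanish to the left of $J$. Take $\psi=wu$ in (3.3), and integrate the left side by parts $m$ times. By (3.2),
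$$\int we=(-1)^m\sum_{j=1}^m\binom mj\int w^{(j)}\varphi^{(m-j)}K-\sum_{j=1}^q\binom qj\int_Iw^{(j)}u^{(q-j)}u^{(q)}.\tag{3.7}$$
For (3.5), let $w$ rise from $0$ to $1$ across $J$ with $|w^{(j)}|\le C|J|^{-j}$, and apply (1.2) on $J$ to the second sum.

For (3.6), we may assume $\beta\ge2r$. Choose $w(t)=t$ for $t\ge2r$, with $|w^{(j)}|\le Cr^{1-j}$ for $j\ge1$. The second sum is then at most $C_0\int_r^\beta e$ in absolute value. In the first sum, the terms with $j\ge2$ are supported on $J$ and bounded by $CN(J)\int_J|K|$. The term with $j=1$ equals
$$-m\int w'\varphi^{(m-1)}\varphi^{(m)}=\frac m2\int_Jw''\,|\varphi^{(m-1)}|^2\le CN(J)^2.$$
This proves (3.6). ∎

### 3.3 Preliminary uniform bounds

The first bound is stated in a form that can be reused in Section 4.3.

**Proposition 3.1.** *Let $U$ be a compact interval with $|U|\ge1$. Let $K\in W^{p,2}(U)$ and $\varphi\in W^{m,2}(U)$ satisfy $|\varphi^{(m)}|=|K|$, and define $u,e$ as above. Suppose that (3.4) and (3.5), with $\beta=\sup U$, hold for all compact intervals $J\subset U$ with $|J|\ge1$. Then, for every admissible $S$,*
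$$\int_U|u|+\Big|\int_UK\,dS\Big|\le C\Big(\int_Ue\Big)^{1/2}.$$

*Proof.* We cut $U$ into cells from left to right. At the current point $x$, put $\tau^2:=\int_x^{\sup U}e$. If $\tau=0$, the rest of $U$ contributes nothing. If the rest has length less than one, it is handled by (1.1) and by (1.2) on $U$. Otherwise let $r\ge3$ be the smallest number such that
$$|\varphi^{(j)}(x)|\le10\,\tau r^{m-1/2-j},\qquad 0\le j<m.\tag{3.8}$$
The next cell is $J:=[x,x+r/3]\cap U$, and $|J|\ge1$.

*The values of $\tau$ decrease geometrically.* Suppose $J$ is not the last cell, and put $E^2:=\int_Je\le\tau^2$. We have $\int_J|K|\le\sqrt r\,E$. Taylor's formula and (3.8) then give $N(J)\le C\tau\sqrt r$. By (3.5), $\tau^2-E^2\le C\tau E$, so $E\ge c\tau$. The next value of $\tau$ is at most $(1-c^2)^{1/2}\tau$.

*Each cell contributes at most $C\tau$.* If $r=3$, this follows from (1.1) and (1.2). If $r>3$, equality holds in (3.8) for some $j=k$. By Taylor's formula, $\varphi^{(k)}$ differs on $J$ from $\varphi^{(k)}(x)$ by at most
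$$\big(\exp(1/3)-1+1/10\big)\,|\varphi^{(k)}(x)|<\tfrac12|\varphi^{(k)}(x)|.$$
Thus Lemma 3.1 applies with $g=K$ and $\phi=\pm\varphi/(\tau|J|^{1/2})$. By (3.4), we can take $Q=C\tau|J|^{-1/2}$.

At distance at least one from the knots, $|\Omega|\ge1$, so part (1) of the lemma bounds the integral of $|u|$ there by $C\tau$. The rest of $J$ has measure at most $2m$, and $\|u\|_{L_2(J)}\le C\tau$. Hence $\int_J|u|\le C\tau$.

The spline $s$ of part (2) satisfies $\|s\|_{L_2(J)}\le C\tau$. On each of its at most $m$ polynomial pieces $J'$, equivalence of norms gives $\|s\|_{V(J')}\le C\tau|J'|^{-1/2}$. The same bound follows for $K$. If $|J'|<1$, then (1.2) on $J$ gives instead $\|K\|_{V(J')}\le C\tau$. Now (1.1) yields $|\int_JK\,dS|\le C\tau$, with or without the endpoints of $J$. Summing over the cells completes the proof. ∎

We next find a scale at which both the energy and the dual function are controlled.

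**Lemma 3.4.** *There is $R\ge2C_0$ such that $R\int_Ie\le C$ and $|\varphi^{(j)}(t)|\le CR^{m-1-j}$ for $0<|t|\le R$ and $j<m$.*

*Proof.* Put $R:=A/K(0)$, where the constant $A$ is fixed below. By (3.1), $R\ge2C_0$ for large $A$, and $\int_{-R}^R|K|\le\sqrt{2A}$. Let $\pi$ be the Taylor polynomial of $\varphi$ of degree $m-1$ at $0+$. With $B:=1+\sqrt{2A}$, (3.2) gives
$$|\varphi^{(j)}-\pi^{(j)}|\le BR^{m-1-j}\quad\text{on }[-R,R]\setminus\{0\},\qquad j<m.$$
It suffices to bound $P:=\max_{j<m}R^{j+1-m}|\pi^{(j)}(0)|$.

If $[-R,R]\not\subset I$, then $\varphi$ vanishes on an open subset of $[-R,R]$, so $P\le CB$. Suppose now that $[-R,R]\subset I$ and $P\ge10B$. Let $k$ attain the maximum in the definition of $P$. As in the previous proof, $\varphi^{(k)}$ has constant sign on $[-R/3,R/3]$, with absolute value at least $\frac12PR^{m-1-k}$. Apply Lemma 3.1(3) with $\phi=\pm2\varphi/P$, and Lemma 3.2 on $[-R,0]$ and $[0,R]$. This gives
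$$K(0)\le\frac CR\int_{-R}^R|K|+\frac CP\int_Ie\le\Big(\frac C{\sqrt A}+\frac CP\Big)K(0),$$
with $C$ independent of $A$. Fix $A$ so large that $C/\sqrt A\le1/2$. Then $P\le2C$. ∎

With this $R$, define for $j\ge0$
$$R_j:=2^jR,\qquad A_j:=[R_j,R_{j+1}],\qquad\delta_j:=\Big(\int_{A_j}t\,e\Big)^{1/2},$$
and put $\delta_{-1}:=0$. By the Cauchy–Schwarz inequality, both $\int_{A_j}|K|$ and $\int_{A_j}|K^{(p)}|$ are at most $\delta_j$.

**Proposition 3.2.** *We have $\sum_j\delta_j^2\le C$. Moreover, the indices can be divided into good and bad ones so that $A_j\subset I$ for good $j$, and*
$$\sum_{j\ \mathrm{bad}}(\delta_{j-1}+\delta_j+\delta_{j+1})+\sum_{j\ \mathrm{good}}R_j^m\int_{A_j}|u|\le C.\tag{3.9}$$

*Proof.* Put
$$z_j:=|\varphi^{(m-1)}(R_j)|,\qquad d_j:=2^{-j}+\sum_{i=0}^j2^{i-j}\delta_i,\qquad T_j:=\sum_{i\ge j}d_i^2.$$
The functions $r_i:=\varphi^{(i)}-\frac{t^{m-1-i}}{(m-1-i)!}\varphi^{(m-1)}$ satisfy $r_{m-1}=0$ and $r_i'=r_{i+1}-\frac{t^{m-1-i}}{(m-1-i)!}\varphi^{(m)}$ for $i\le m-2$. Downward induction and Lemma 3.4 give
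$$|r_i(t)|\le Ct^{m-2-i}\Big(R+\int_R^ts|K(s)|\,ds\Big),\qquad t\ge R.$$
Since $\varphi^{(m-1)}$ varies by at most $\delta_j$ on $A_j$, it follows that
$$\Big|\varphi^{(i)}(t)-\frac{t^{m-1-i}}{(m-1-i)!}\varphi^{(m-1)}(R_j)\Big|\le Cd_j\,t^{m-1-i},\qquad t\in A_j,\ i<m.\tag{3.10}$$
In particular, $N(A_j)\le C(z_j+d_j)$.

Apply (3.6) with $r=R_j$. Its last term is at most $\frac12\sum_{i\ge j}\delta_i^2$, because $R\ge2C_0$. Therefore $\sum_{i\ge j}\delta_i^2\le C(z_j+d_j)^2$. The recursion $d_{i+1}=d_i/2+\delta_{i+1}$ now gives
$$T_j\le C(z_j+d_j)^2.\tag{3.11}$$
Lemma 3.4 bounds $z_0$ and $d_0$, so $T_0\le C$. This proves the first claim. Furthermore,
$$\sum_j\frac{d_j^2}{z_j+d_j}\le C\sum_j\frac{T_j-T_{j+1}}{\sqrt{T_j}}\le2C\sqrt{T_0}\le C.\tag{3.12}$$

Call $j$ good if $z_j\ge C_1d_j$, where $C_1\ge1$ is so large that (3.10) then implies $|\varphi|\ge cz_jR_j^{m-1}>0$ on $A_j$. For good $j$ we have $A_j\subset I$, and Lemma 3.2 gives
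$$R_j^m\int_{A_j}|u|\le C\frac{\delta_j^2}{z_j}\le C\frac{d_j^2}{z_j+d_j}.$$
For bad $j$, the definition of $d_j$ and (3.11) give
$$\delta_{j-1}+\delta_j+\delta_{j+1}\le Cd_j\le C\frac{d_j^2}{z_j+d_j}.$$
Thus (3.9) follows from (3.12). ∎

### 3.4 Proof of Theorem 2.2

By reflection, the preceding estimates also hold for $t<0$. Lemma 3.4 and the Cauchy–Schwarz inequality give
$$\int_{-2R}^{2R}\big(|K|+|K^{(p)}|\big)\le C.\tag{3.13}$$

(a) Combine Lemma 3.4 with $\sum\delta_j^2\le C$.

(c) On $I\cap[-2,2]$, use (1.1), (1.2) and (3.1). For $2\le r\le\beta$, apply Proposition 3.1 to $U=[r-1,\beta]$, whose energy is at most $C/r$ by (a). This proves (c), and it also shows that $\int_I|u|\le C$.

(b) By (3.9) and (3.13), only the good intervals remain to be considered. Let $i,\dots,j-1$ be a maximal run of good indices, so that $j$ is bad. Put $B:=\int_{R_i}^{R_j}t^m|u|$, and let $\pi$ be the Taylor polynomial of $K$ of degree $m-1$ at $R_j$. Then
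$$\int_{R_i}^{R_j}|K-\pi|\le CB,\qquad\int_{R_i}^{R_j}|\pi|\le C\int_{A_{j-1}}|\pi|\le C(\delta_{j-1}+B).$$
Summing over the runs and using (3.9) gives $\int_I|K|\le C$. Finally, $\int_I|K'|\le C\int_I(|K|+|u|)\le C$.

(d) The term $F_2$ is handled by (a) and the Cauchy–Schwarz inequality. For $F_1$, take smooth functions $\chi_j$, $j\ge1$, with uniformly bounded derivatives, supported inside $A_{j-1}\cup A_j$, and summing to one on $[2R,\infty)$. If $j-1$ or $j$ is bad, bound $|\int K^{(p)}\chi_jF_1|$ by $C(\delta_{j-1}+\delta_j)$. If both are good, integrate by parts $q$ times and use (3.9):
$$\Big|\int K^{(p)}\chi_jF_1\Big|\le CR_j^{m-1/m}\int_{A_{j-1}\cup A_j}|u|\le CR_j^{-1/m}.$$
Both sets of terms are summable, and (3.13) covers the central part. ∎

### 3.5 Proof of Theorem 2.1

For a bounded linear functional $\ell$ on $W^{p,2}[0,1]$, let $\|\ell\|_*$ be its norm with respect to $\|\cdot\|_h$. Let $f_\ell$ minimize $\frac12a(f,f)-\ell(f)$ over $\mathcal S$.

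For $x\in[0,1]$, let $\mathcal K_x$ be the set of all $K_x$ which, for some bounded $\kappa\ge0$, satisfy
$$\int_0^1\big(\rho(x)K_xg+h^{2p}K_x^{(p)}g^{(p)}+\kappa K_x^{(m)}g^{(m)}\big)=g(x)\quad\text{for all }g\in W^{p,2}.\tag{3.14}$$
With $h_x:=h\rho(x)^{-1/(2p)}$, we have $K_x(t)=K((t-x)/h_x)/(\rho(x)h_x)$, where $K$ solves a problem of the form (2.5). For small $h$, Theorem 2.2 gives
$$\|K_x\|_1+h\|K_x'\|_1\le C,\qquad\|K_x\|_h\le Ch^{-1/2},\qquad\int|t-x|K_x^2\le C.\tag{3.15}$$

**Proposition 3.3.** *If $\ell=\ell_1-\ell_2$, then*
$$|f_{\ell_1}(x)-f_{\ell_2}(x)|\le\sup_{K_x\in\mathcal K_x}|\ell(K_x)|+C\|\ell\|_*.$$

*Proof.* Let $f_i^N$ minimize $\frac12a(f,f)-\ell_i(f)+\frac N2\int\min(\mathcal Lf,0)^2$ over $W^{p,2}$. This minimum does not exceed the constrained one. Hence $(f_i^N)$ is bounded, and every weak limit point as $N\to\infty$ is feasible and optimal. Thus $f_i^N\to f_{\ell_i}$ uniformly.

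Subtract the two Euler equations. Since $\min(\cdot,0)$ is nondecreasing and $1$-Lipschitz, $v:=f_1^N-f_2^N$ satisfies
$$a(v,g)+\int\kappa\,\mathcal Lv\,\mathcal Lg=\ell(g)\quad\text{for all }g,\tag{3.16}$$
for some measurable $\kappa$ with $0\le\kappa\le N$. In particular, $\|v\|_h\le C\|\ell\|_*$.

Write $\mathcal Lf=f^{(m)}+\sum_{j<m}(b_jf)^{(j)}$ with smooth $b_j$. Let $\mathcal Uf$ be the sum of the $(m-j)$-fold integrals of $b_jf$ from $0$, and put $\mathcal T:=1+\mathcal U$. Then $(\mathcal Tf)^{(m)}=\mathcal Lf$. Both $\mathcal U$ and $\mathcal W:=\mathcal T^{-1}-1$ are Volterra operators with smooth kernels. They map $L_1$ to $L_\infty$ and gain one derivative. Consequently,
$$\|\mathcal Uv\|_\infty\le C\|v\|_h,\qquad h^p\|(\mathcal Uv)^{(p)}\|_2\le Ch\|v\|_h,\qquad\|\mathcal WK_x\|_h\le C.\tag{3.17}$$
Take $g=\mathcal Tv$ in (3.14) and $g=\mathcal T^{-1}K_x$ in (3.16), with the same $\kappa$. The terms containing $\kappa$ coincide, so
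$$\begin{aligned}v(x)-\ell(K_x)={}&-\mathcal Uv(x)+\rho(x)\int K_x\,\mathcal Uv+h^{2p}\int K_x^{(p)}(\mathcal Uv)^{(p)}\\&+\ell(\mathcal WK_x)-a(v,\mathcal WK_x)\\&+\int(\rho(x)-\rho)\,vK_x+\Big(\int vK_x\rho-\int vK_x\,d\mu\Big).\end{aligned}$$
The first two lines are at most $C\|\ell\|_*$ in absolute value, by (3.15) and (3.17). So is the third, by (3.15), the Hölder continuity of $\rho$, and (2.4). Let $N\to\infty$. ∎

To prove Theorem 2.1, take $\ell(g)=\int(y-y')g\,d\mu$. By (2.3) and (3.15), both $|\ell(K_x)|$ and $\|\ell\|_*$ are at most $C[(y-y')\mu]_h$. This proves the first inequality. The second holds because $\mu(J)\le Ch$ for $|J|\le h$. ∎

## 4. Applications to Shape Constrained Estimation

Consider the model $y_i=f(x_i)+\sigma\varepsilon_i$ with independent standard normal errors. Let $\mu=\sum\omega_i\delta_{x_i}$ satisfy (2.2), with $0\le\omega_i\le c_\omega/n$ and $h\le h_0\le1/2$. Define
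$$\mathcal S(L):=\{f\in\mathcal S:|f|_p\le L\},$$
where $|f|_p:=\|f^{(p)}\|_\infty$ if $\mathcal L=D^m$, and $|f|_p:=\max_{j\le p}\|f^{(j)}\|_\infty$ otherwise. Write $\hat f$ for the estimator and $\bar f$ for the fit to the noise-free data.

### 4.1 The bias

Theorem 2.2(d) does not apply directly to $f^{(p)}$, which is merely bounded. We therefore compare $\bar f$ with a smoother feasible function. To preserve both the shape and the accuracy, we leave a sparse set of intervals unsmoothed and use them to correct moments.

**Lemma 4.1.** *Let $I$ be as in Section 2.3. Suppose that $f\in W^{p,\infty}(I)$, $f^{(m)}\ge0$ and $|f^{(p)}|\le1$. Then there is $g\in W^{p,\infty}(I)$ with*
$$g^{(m)}\ge0,\qquad|g-f|+|g^{(p)}|\le C,\qquad g^{(p)}\in C\mathcal F.$$

*Proof.* If $q=0$, take $g=f$. Otherwise put $v:=f^{(m)}$, extended to $\mathbb R$ with $|v^{(q)}|\le1$. Let $\chi_k=\chi(\cdot-k)$, $k\in\mathbb Z$, be a smooth nonnegative partition of unity, with $\chi_k$ supported in $J_k:=[k-1,k+1]$. For $J_k\subset I$, put $M_k:=\int\chi_kv$. On $J_k$, the function $v$ is nonnegative and within $C$ of a polynomial of degree less than $q$. Therefore
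$$|v^{(i)}|\le C(1+M_k)\quad\text{on }J_k,\qquad i\le q.\tag{4.1}$$
We construct $\tilde v=\sum\chi_kv_k$, where $v_k=v$ unless specified otherwise.

For $R=1,2,4,\dots$, consider the group of indices $k\in[R,2R)$ with $J_k\subset I$. Negative indices are treated symmetrically. Put
$$\eta^q:=R^{1/m-m},\qquad N:=\lceil BR^{1-1/m}\rceil,$$
where the constant $B\ge12m$ is fixed below. A group with at most $N$ indices is left unchanged. In any other group, call *reserved* the $N$ indices with the largest values of $b_k:=\min(M_k,\eta^q)$, and let $b$ be the smallest of these $N$ values. Call the other indices *smoothed*.

*Smoothing.* Convolve $v$ at scale $\eta$ with a smooth compactly supported kernel that reproduces polynomials of degree less than $q$, and add a suitable multiple of $\eta^q$. This gives $V_R$ with
$$0<V_R-v\le C\eta^q,\qquad|(V_R-v)^{(i)}|\le C,\qquad|V_R^{(q+i)}|\le C\eta^{-q}\qquad(i\le q).$$
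For smoothed $k$, put $v_k:=(1-\theta_k)V_R$, where $\theta_k:=\int\chi_k(V_R-v)\big/\int\chi_kV_R\in(0,1]$. Then $\theta_kM_k\le Cb_k$. The function $r_k:=\chi_k(v_k-v)$ satisfies
$$\int r_k=0,\qquad\|r_k\|_1\le2\theta_kM_k\le Cb.\tag{4.2}$$

*Correction of moments.* Let $\pi$ be a polynomial of degree less than $m$, and put $\|\pi\|:=\sup_{[0,2R]}|\pi|$. By (4.2) and Markov's inequality,
$$\Big|\sum_{k\ \mathrm{smoothed}}\int\pi r_k\Big|\le Cb\|\pi\|.\tag{4.3}$$
If $b=0$, no correction is needed. Otherwise, for reserved $k$, put $v_k:=(1+c_k)v$ with $|c_k|M_k\le b$. Note that $|c_k|\le1$.

At least $N/2$ of the reserved intervals $J_k$ lie at distance at least $N/(8m)$ from all complex zeros of a nonzero $\pi$. Factoring $\pi$ shows that $|\pi|\ge c(N/R)^{m-1}\|\pi\|$ on these intervals. Hence
$$\max_{(c_k)}\sum_{k\ \mathrm{reserved}}c_k\int\pi\chi_kv\ \ge\ cbN(N/R)^{m-1}\|\pi\|\ \ge\ cB^mb\|\pi\|.$$
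Fix $B$ so that this dominates (4.3). The attainable moment vectors form a compact convex set. By the separation theorem, the $c_k$ can be chosen so that $r:=\sum\chi_k(v_k-v)$, summed over the group, annihilates all polynomials of degree less than $m$.

*Approximation error.* The $m$-fold primitive $\frac1{(m-1)!}\int(t-s)_+^{m-1}r(s)\,ds$ now vanishes outside $[R-1,2R]$. On this interval, the kernel has supremum and total variation at most $CR^{m-1}$. By (4.2), the smoothed indices contribute at most $CR^{m-1}\eta^q\le C$. The reserved indices contribute at most $CNR^{m-1}\eta^q\le C$. The supports for different groups have bounded overlap. Adding all these primitives to $f$ gives $g$ with $|g-f|\le C$ and $g^{(m)}=\tilde v\ge0$.

*Regularity.* By (4.1), $|(v_k-v)^{(i)}|\le C$ on $J_k$ for every $k$ and every $i\le q$. Thus $|g^{(p)}|\le C$. If $k$ and $k+1$ are both smoothed, then $\tilde v=v_k+\chi_{k+1}(v_{k+1}-v_k)$ on $[k,k+1]$. Hence $|g^{(p+i)}|\le C(1+|t|)^{m-1/m}$ there, for $i\le q$.

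Let $\chi^*$ be the sum of those $\chi_k$ for which $k-1,k,k+1$ are all smoothed. Put $F_1:=\chi^*g^{(p)}$ and $F_2:=(1-\chi^*)g^{(p)}$. The support of $F_2$ meets $\{R\le|t|<2R\}$ in a set of measure at most $CR^{1-1/m}$, so $\int F_2^2/(1+|t|)\le C$. Thus $g^{(p)}\in C\mathcal F$. ∎

**Proposition 4.1.** *For every $f\in\mathcal S(L)$, $\ \|\bar f-f\|_\infty\le CLh^p$.*

*Proof.* Fix $x$, and apply Lemma 4.1 to a multiple of $\mathcal Tf$ in the variable $s=(t-x)/h_x$. This gives $g_0$ with $g_0^{(m)}\ge0$, $\|g_0-\mathcal Tf\|_\infty\le CLh^p$ and $\|g_0^{(p)}\|_\infty\le CL$. Moreover, $s\mapsto g_0^{(p)}(x+h_xs)$ belongs to $CL\mathcal F$. Put $g:=g_0+\mathcal Wg_0$. Then $g\in\mathcal S$ and $\|g-f\|_\infty\le CLh^p$.

If $\mathcal L=D^m$, then $\mathcal W=0$. Otherwise, interpolation gives $\|g_0\|_{W^{p,\infty}}\le CL$, so $(\mathcal Wg_0)^{(p)}$ is bounded and Lipschitz with constant $CL$. In the variable $s$, it is a constant plus a function bounded by $CLh|s|$, where $|s|\le C/h$. It therefore belongs to $CL\mathcal F$, and so does $s\mapsto g^{(p)}(x+h_xs)$.

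Since $g$ is feasible, $g=f_{\ell_2}$ for $\ell_2=a(g,\cdot)$. Apply Proposition 3.3 to $\bar f$ and $g$, for which
$$\ell(\psi)=\int(f-g)\psi\,d\mu-h^{2p}\int g^{(p)}\psi^{(p)}.$$
We have $\|\ell\|_*\le CLh^p$. By (2.3), (3.15) and Theorem 2.2(d), also $|\ell(K_x)|\le CLh^p$. Hence $|\bar f(x)-g(x)|\le CLh^p$, which proves the claim. ∎

### 4.2 The stochastic error and optimal rates

For an interval $J\subset[0,1]$, define
$$\Xi(J):=\sup_{J'\subset J}\ \max(h,|J'|)^{-1/2}\Big|\sum_{x_i\in J'}\omega_i\varepsilon_i\Big|.$$
The sum over $J'$ has variance at most $C\max(h,|J'|)/n$. Cut $J$ into $O(1+|J|/h)$ blocks of length at most $h$. Every $J'$ is a union of consecutive blocks and at most two parts of blocks. Lévy's maximal inequality within the blocks, Gaussian tails and a union bound give
$$\mathbb E\,\Xi(J)^2\le Cn^{-1}\log(2+|J|/h).\tag{4.4}$$
Let $\ell_\varepsilon(g):=\sigma\sum\omega_i\varepsilon_ig(x_i)$. For a fixed partition of $[0,1]$ into intervals $J$ with lengths in $[h/2,h]$, (1.1) and the Cauchy–Schwarz inequality give
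$$\|\ell_\varepsilon\|_*^2\le C\sigma^2\sum_J\Xi(J)^2,\qquad\text{and hence}\qquad\mathbb E\|\ell_\varepsilon\|_*^2\le\frac{C\sigma^2}{nh}.\tag{4.5}$$

**Proposition 4.2.** *We have*
$$\mathbb E\|\hat f-\bar f\|_\infty^2\le C\sigma^2\frac{\log(1/h)}{nh},\qquad\sup_{x\in[0,1]}\mathbb E|\hat f(x)-\bar f(x)|^2\le\frac{C\sigma^2}{nh}.$$

*Proof.* Theorem 2.1 gives $\|\hat f-\bar f\|_\infty\le C\sigma h^{-1/2}\Xi([0,1])$, and (4.4) proves the first bound.

For the second, put $J_j:=[0,1]\cap[x-2^jh,x+2^jh]$. Split $\ell_\varepsilon$ over $J_0$ and the two sides of each $J_j\setminus J_{j-1}$. After rescaling, Theorem 2.2(c) gives
$$\sup_{K_x\in\mathcal K_x}|\ell_\varepsilon(K_x)|\le C\sigma h^{-1/2}\sum_{j\ge0}2^{-j/2}\,\Xi(J_j).$$
The bound follows from Proposition 3.3, (4.4) and (4.5). ∎

Combining Propositions 4.1 and 4.2 gives the main statistical result.

**Theorem 4.1.** *For all $1\le m\le p$ and every operator $\mathcal L$ of order $m$ as in Section 2,*
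$$\sup_{f\in\mathcal S(L)}\mathbb E\|\hat f-f\|_\infty\le C\Big(Lh^p+\sigma\sqrt{\frac{\log(1/h)}{nh}}\Big),$$
$$\sup_{f\in\mathcal S(L)}\ \sup_{x\in[0,1]}\mathbb E|\hat f(x)-f(x)|^2\le C\Big(L^2h^{2p}+\frac{\sigma^2}{nh}\Big).$$
*In particular, $h\asymp(\log n/n)^{1/(2p+1)}$ gives the sup-norm rate $(\log n/n)^{p/(2p+1)}$, and $h\asymp n^{-1/(2p+1)}$ gives the pointwise rate $n^{-p/(2p+1)}$.*

**Remark 4.1.** Both bandwidths are allowed, for large $n$, by the designs listed in Section 2.1. Both rates are minimax. Indeed, choose a smooth $f_*$ such that $\mathcal Lf_*$ is a positive constant and $|f_*|_p\le L/2$. Since $m\le p$, the class $\mathcal S(L)$ contains a ball of $W^{p,\infty}$ centered at $f_*$. The classical lower bounds for equally spaced designs [17, Chapter 2] therefore apply.

### 4.3 Multiple derivative constraints

Let $p=m$ and $\rho=1$. For any $\epsilon_0,\dots,\epsilon_{m-1}\in\{-1,0,1\}$, define
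$$\mathcal S^*:=\{f\in W^{m,2}[0,1]:f^{(m)}\ge0,\ \ \epsilon_jf^{(j)}\ge0\text{ for }j<m\}.$$
Let $\hat f^*$ solve (2.1) over $\mathcal S^*$. An example is the cubic smoothing spline constrained to be nonnegative, increasing and convex.

**Theorem 4.2.** *For every choice of signs,*
$$\sup_{f\in\mathcal S^*,\ \|f^{(m)}\|_\infty\le L}\mathbb E\|\hat f^*-f\|_\infty\le C\Big(Lh^m+\sigma\sqrt{\frac{\log(1/h)}{nh}}\Big).$$

*Proof.* We first reduce the lower order constraints to one inequality that involves boundedly many points. Let $\Psi$ be the criterion in (2.1), and let $\mathcal S=\{g:g^{(m)}\ge0\}$. Choosing coefficients from the top down gives a polynomial of degree less than $m$ that satisfies all nontrivial lower order constraints strictly. By the Lagrange multiplier theorem [9, Section 8.3], there are finite measures $\nu_j\ge0$, supported on $Z_j:=\{(\hat f^*)^{(j)}=0\}$, such that
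$$\Psi(g)\ge\Psi(\hat f^*)+\sum_{j<m}\epsilon_j\int g^{(j)}d\nu_j,\qquad g\in\mathcal S.\tag{4.6}$$
Each $Z_j$ either has at most $m-j$ points or is an interval. Indeed, a vanishing divided difference at $m-j+1$ zeros forces the nonnegative function $(\hat f^*)^{(m)}$ to vanish between them, and then $(\hat f^*)^{(j)}$ vanishes there too.

We use the Markov–Krein theorem [5, Chapter III] in the following form. Given a finite measure $\nu\ge0$ on a compact interval and $k\ge1$, there are nonnegative measures $\nu^\pm$ on that interval, each with at most $k$ atoms, such that
$$\int\psi\,d\nu^-\le\int\psi\,d\nu\le\int\psi\,d\nu^+\quad\text{whenever }\psi^{(k)}\ge0.$$
When $Z_j$ is an interval, take $k=m-j$ and replace $\nu_j$ by $\nu_j^-$ or $\nu_j^+$, according to the sign of $\epsilon_j$. This preserves (4.6). Denote the resulting sum in (4.6) by $\Lambda(g)$. It involves at most $m^2$ points, $\Lambda(f)\ge0$, and $\Lambda(\hat f^*)=0$. Thus $\hat f^*$ minimizes $\Psi$ over $\mathcal S\cap\{\Lambda\ge0\}$, a set that contains $f$.

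Penalize both constraints as in Proposition 3.3, comparing $\hat f^*$ with $f$. Equations (3.14) and (3.16) each acquire a term $\gamma\Lambda(\cdot)\Lambda(g)$ with the same $\gamma\ge0$. We still have $\|v\|_h\le C\|\ell\|_*$ and $\|K_x\|_h\le Ch^{-1/2}$. Since $\mathcal T=1$ and $\rho=1$, only (2.4) is needed to conclude that
$$|\hat f^*(x)-f(x)|\le\sup|\ell(K_x)|+C\|\ell\|_*,\qquad\ell(g):=\ell_\varepsilon(g)-h^{2m}\int f^{(m)}g^{(m)}.\tag{4.7}$$
Here the supremum is over the modified kernels.

Rescale such a kernel to $K$ on $I$, so that $\int_Ie\le K(0)\le C$. Remove from $I$ the origin and the points involved in $\Lambda$. On each remaining interval, $\varphi:=(1+\kappa)u$ satisfies $(-1)^m\varphi^{(m)}=-K$ and (3.4). The function
$$\Phi:=\sum_{j=0}^{m-1}(-1)^j\varphi^{(j)}K^{(m-1-j)}$$
satisfies $\Phi'=e$. The interval therefore splits into a part where $\Phi\le0$ and a part where $\Phi\ge0$.

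On the first part $U$, we have $\int_t^{\sup U}e\le-\Phi(t)$. Average this inequality over $J\subset U$ against a smooth bump of mass one, and integrate by parts to move all derivatives off $K$. This gives (3.5), so Proposition 3.1 applies on $U$. It applies on the second part after reflection. Parts shorter than one are handled by (1.2) on $I$. Since there are at most $2(m^2+2)$ parts,
$$\int_I|u|+\Big|\int_IK\,dS\Big|\le C\quad\text{for every admissible }S.$$
Scaling back gives $|\ell(K_x)|\le C\sigma h^{-1/2}\Xi([0,1])+CLh^m$, uniformly in $x$. The theorem follows from (4.4), (4.5) and (4.7). ∎

## 5. Concluding Remarks

A smoothing spline subject to a linear differential inequality of any order up to that of its penalty is uniformly Lipschitz in the data. It attains the same sup-norm and pointwise rates as the unconstrained spline, including at the boundary and at the edges of the active set.

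Some cases are not covered. The rates are proved for integer smoothness $p\ge m$. Theorem 4.2 requires the highest constrained derivative to be the penalized one, and it gives a convergence rate rather than a Lipschitz bound. Removing these restrictions, and treating P-splines with difference penalties, are natural next questions.
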